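# Sharp Precision Thresholds for Distinguishing Block Models with Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The node features of a deep graph convolutional network (GCN) are nearly constant across the graph, so what its output reveals depends on how precisely it is read. Magner, Baranwal and Hero formalized this as a test between two random graph models, based on $n$ output coordinates with uniform noise of amplitude $\varepsilon$. They identified the degree profile as the information that survives. We determine the noise level at which the remaining information becomes available for dense stochastic block models.

Let $r$ be the order of the first nonlinear term of the activation. We attach five nested invariants to a block model. The first invariant on which two models differ gives an exponent $\alpha\in\{0,\frac12,1,r-1,r-\frac12\}$, and some norm-bounded deep GCN distinguishes the models if and only if $\varepsilon=o(n^{-\alpha})$. There is one exception: at the third invariant, necessity requires a condition, which holds whenever there are at most two distinct expected degrees. In particular, every two distinct block models can be distinguished when $\varepsilon=o(n^{1/2-r})$. This rate is optimal, since it is needed to tell a homophilous two-block model from its heterophilous counterpart.

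## 1. Introduction

Graph convolutional networks (Kipf & Welling, 2017) repeatedly average features over neighborhoods. With many layers, the features of different nodes approach each other exponentially fast (Li et al., 2018; Oono & Suzuki, 2020). Random graph models make the statistical cost of this over-smoothing measurable. They have been used to study the benefit of a few layers (Keriven, 2022) and the expressive power of networks on large graphs (Keriven et al., 2021).

For graph classification at large depth, the closest work is that of Magner, Baranwal and Hero (2020; 2022). They feed an $n$-vertex sample from one of two graphons to a GCN of at least logarithmic depth. The final features are averaged over the nodes, and each output coordinate is perturbed to model finite precision. They show that the output is governed by the stationary distribution of the random walk. They distinguish separated degree profiles at noise of order $1/n$, and they give error lower bounds for close profiles. They also exhibit block models that share a profile but are far apart in cut distance. This leaves a quantitative question: *at what precision do two models with the same degree profile become distinguishable?*

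Moreover, the stationary distribution depends only on the degrees, whereas a nonlinear activation acts on the features before they collapse. This raises a second question: *can a deep GCN distinguish every pair of block models, and what precision does the hardest pair require?*

In this paper, we answer both questions, apart from one case of the first that is specified in Theorem 3. Our results are as follows.

1. For different degree profiles, the exact condition is $\varepsilon=o(1)$.
2. For equal profiles, no admissible network succeeds unless $\varepsilon=o(n^{-1/2})$. This condition is also sufficient when the joint fluctuations of the degrees differ. Further properties of the degree sequence become visible at $\varepsilon=o(n^{-1})$.
3. For all remaining pairs, the activation determines the threshold. It is $n^{1-r}$ or $n^{1/2-r}$, according to an explicit algebraic criterion.

The upper bounds use diagonal weight matrices. The lower bounds allow arbitrary hidden widths and channel mixing. Their main ingredient is a coupling under which two different block models have exactly the same degree sequence with probability bounded away from zero.

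The testing model, the reduction to the stationary distribution, and the use of overlapping noise boxes for lower bounds are due to Magner et al. Our norm and activation conditions are formulated differently from theirs, and we use none of their theorems. In particular, for the networks defined below, equal profiles alone do not force a constant error when $1/n\le\varepsilon\ll n^{-1/2}$.

## 2. Preliminaries

**Notations.** For a graph on $[n]$ with adjacency matrix $A$, let $\deg_i$ be the degree of $i$. Put
$$\mathrm{vol}=\sum_i\deg_i,\qquad P_{ij}=A_{ij}/\deg_i,\qquad \pi_i=\deg_i/\mathrm{vol}.$$
Isolated vertices occur with vanishing probability and may be treated arbitrarily. For a matrix $X$, $|X|$ is its largest absolute entry and $\|X\|$ is the largest $\ell_1$ norm of a column. Constants $c,C>0$ do not depend on $n$.

**Stochastic Block Models.** A block model $(\eta,B)$ consists of a positive probability vector $\eta\in\mathbb R^m$ and a symmetric matrix $B\in(0,1)^{m\times m}$, both fixed. The labels $z_1,\dots,z_n$ are independent with law $\eta$. Given the labels, each pair $i\ne j$ is joined independently with probability $B_{z_iz_j}$. We merge blocks with equal rows, so the rows of $B$ are distinct. Two models are *distinct* if they are not relabelings of each other.

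**Graph Convolutional Networks.** A network consists of deterministic matrices $M,W_1,\dots,W_K$. It computes
$$X_0=M,\qquad X_\ell=\sigma(PX_{\ell-1}W_\ell),\qquad h=\tfrac1n\mathbf 1^\top X_K\in\mathbb R^n.$$
The input and hidden widths are arbitrary. We write $W_{k:\ell}=W_k\cdots W_\ell$, and an empty product is the identity.

**Testing at Finite Precision.** The observer sees $h+\varepsilon U$, where $\varepsilon=\varepsilon_n>0$ and $U$ is uniform on $[-1,1]^n$ and independent of the graph. Two models are *distinguishable* if there are networks satisfying the assumptions of Section 3, and tests based on $h+\varepsilon U$, whose two error probabilities tend to zero. The networks and tests may depend on $n$, $\varepsilon$ and the two models.

## 3. Invariants of Block Models

Define
$$d=B\eta,\qquad \rho=\eta\cdot d,\qquad f=d/\rho,\qquad s_a=\rho^{-2}\sum_b\eta_bB_{ab}(1-B_{ab}).$$
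The *degree profile* is the measure $\sum_a\eta_a\delta_{f_a}$. A *degree class* consists of the blocks with a given value of $f$.

**Degree Fluctuations.** The empirical block proportions have the form $\hat\eta=\eta+\xi/\sqrt n$ with $\xi\perp\mathbf 1$. Put
$$g(\xi)=B\xi/\rho,\qquad u_\varphi(\xi)=\sum_{a:f_a=\varphi}\xi_a .$$
Thus $g$ describes the shift of the degrees in each block, and $u$ describes the sizes of the degree classes.

Blocks $a,b$ have the same *type* if $f_a=f_b$, $s_a=s_b$, and $g_a(\xi)=g_b(\xi)$ for all $\xi\perp\mathbf 1$. The weight of a type is the total $\eta$-mass of its blocks. We use the linear spaces
$$\mathcal U=\{g(\xi):\xi\perp\mathbf 1\},\qquad \mathcal V=\{(g(\xi),u(\xi)):\xi\perp\mathbf 1\},$$
where $g$ may be indexed by blocks or by types.

**Neighborhood Moments.** For $1\le i\le j\le r$ and blocks $a_1,\dots,a_i$, not necessarily distinct, let
$$\mu_j(a_1,\dots,a_i)=\sum_b\eta_b\,d_b^{\,1-j}\prod_{t=1}^iB_{ba_t}.$$
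Note that $\mu_1(a)=d_a$.

**Definition 1.** Two models *agree at level*

1. if their degree profiles are equal;
2. if a bijection of types preserves the weights, $f$, $s$ and $\mathcal U$;
3. if their densities $\rho$ are equal and a bijection of types preserves the weights, $f$, $s$ and $\mathcal V$;
4. if a bijection of blocks preserves $\eta$, $s$, $\mathcal V$ and all neighborhood moments;
5. if a bijection of blocks preserves $\eta$ and $B$.

Each condition implies the preceding one. The *level* of a pair of distinct models is the first at which they do not agree.

**Assumptions.** The activation $\sigma$, the depth $K=K_n$ and a constant $L\ge1$ are fixed in advance.

**Assumption 1.** For some integer $r\ge2$ and some $\gamma\neq0$, the activation is $C^{r+1}$ near zero and $\sigma(x)=x+\gamma x^r+O(|x|^{r+1})$.

**Assumption 2.** We have $\|M\|\le L$ and $\|W_{k:\ell}\|\le L$ for all $k\le\ell$. Moreover, $K_0\log n\le K=o(\sqrt n)$, where $K_0$ is a sufficiently large constant depending on $r$ and the two models.

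Assumption 1 holds with $r=3$ for $\tanh$ and with $r=2$ for $2\,\mathrm{SiLU}$. A norm bound is needed because rescaling the output could otherwise defeat any noise level. Assumption 2 allows one-hot inputs and identity weights.

## 4. Theoretical Results

Repeating a channel $\Theta(n)$ times reduces its uncertainty from $\varepsilon$ to order $\varepsilon/n$. Each threshold is therefore $n$ times the scale at which the relevant information appears in $h$. All proofs are in Appendix A.

| Level | Information used | Scale in $h$ | Noise threshold |
|---|---|---|---|
| 1 | degree profile | $n^{-1}$ | $1$ |
| 2 | degree fluctuations | $n^{-3/2}$ | $n^{-1/2}$ |
| 3 | integrality of degrees, sizes of degree classes | $n^{-2}$ | $n^{-1}$ (see Theorem 3) |
| 4 | neighborhood moments | $n^{-r}$ | $n^{1-r}$ |
| 5 | fluctuations of these moments | $n^{-r-1/2}$ | $n^{1/2-r}$ |

### 4.1. The Degree Profile as a Baseline

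**Theorem 1.** *A pair of level 1 is distinguishable if and only if $\varepsilon=o(1)$.*

Although every output coordinate is $O(1/n)$, the profile can be read through any vanishing amount of noise.

### 4.2. Impact of Degree Fluctuations

**Theorem 2.** *A pair with equal degree profiles is distinguishable only if $\varepsilon=o(n^{-1/2})$. For a pair of level 2, this condition is also sufficient.*

Given its own label $a$, a vertex has degree $\mathrm{Bin}(n-1,d_a)$, so a single degree depends on $B$ only through $d$. Several degrees carry more information. Their fluctuations split into a shared part $g(\xi)$ and individual parts with variances $s_a$, and the test recovers this decomposition.

### 4.3. Impact of the Full Degree Sequence

**Theorem 3.** *Consider a pair of level 3.*

1. *It is distinguishable if $\varepsilon=o(n^{-1})$.*
2. *This condition is necessary if the bijection in Definition 1(3) exists, so that only the densities differ. That is always the case when there are at most two degree classes.*

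For the other pairs of level 3, we prove only that $\varepsilon=o(n^{-1/2})$ is necessary. This is the only case in which our bounds do not match.

### 4.4. Impact of the Activation

**Theorem 4.**

1. *A pair of level 4 is distinguishable if and only if $\varepsilon=o(n^{1-r})$.*
2. *A pair of level 5 is distinguishable if and only if $\varepsilon=o(n^{1/2-r})$.*

For these pairs, even the exact degree sequence does not permit a consistent test (Lemma 7). The first activation records counts of common neighbors at scale $n^{-r}$, and later layers preserve this record.

The counts include the two-step matrix $H=B\,\mathrm{diag}(\eta/d)\,B$, which need not determine $B$. At a scale smaller by $\sqrt n$, the output reveals both $B\xi$ and $H\xi$ for the same random $\xi$. This suffices to separate any two distinct models.

## 5. Examples

**Two Equal Blocks.** Let $\mathrm{SBM}(p,\lambda)$ have two equal blocks, with edge probability $p+\lambda$ inside blocks and $p-\lambda$ across them. Then $f\equiv1$, $\rho=p$ and $s=(p(1-p)-\lambda^2)/p^2$. For $\lambda\ne0$ there are two types, and $\mathcal U$ is spanned by $(1,-1)$.

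- Against the Erdős–Rényi model, which has one type, the level is 2.
- Two such models with nonzero $\lambda$, equal $s$ and different $p$ have level 3.
- Changing $\lambda$ to $-\lambda$ swaps the rows of $B$. This preserves $s$, $\mathcal V$ and every $\mu_j$, so the level is 5.

**Four Equal Blocks.** Let $B=p\mathbf 1\mathbf 1^\top+\lambda_1\chi_1\chi_1^\top+\lambda_2\chi_2\chi_2^\top$, where $\chi_1=(1,1,-1,-1)$, $\chi_2=(1,-1,1,-1)$ and $\lambda_1\lambda_2\ne0$. For fixed $p$, the first three invariants depend only on $\lambda_1^2+\lambda_2^2$. The spectrum of $H$ determines $\{\lambda_1^2,\lambda_2^2\}$. Hence level 4 also occurs.

**Corollary 1.** *All pairs of distinct block models are distinguishable if and only if $\varepsilon=o(n^{1/2-r})$. The homophilous model $\mathrm{SBM}(p,\lambda)$ and the heterophilous model $\mathrm{SBM}(p,-\lambda)$, with $\lambda>0$, already require this rate.*

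For example, a deep $\tanh$ network detects the presence of two communities exactly when $\varepsilon=o(n^{-1/2})$. It determines whether they are homophilous exactly when $\varepsilon=o(n^{-5/2})$.

## 6. Conclusion and Future Work

We determined the precision at which deep norm-bounded GCNs distinguish dense block models, except for some pairs of level 3 with at least three degree classes. Polynomial precision always suffices, and the optimal worst-case exponent is $r-\frac12$.

The remaining case asks how accurately noisy linear measurements can estimate the sizes of the degree classes. Our thresholds are also specific to uniform noise and to activations that are smooth at zero. Other noise laws, sparse graphs and graphons with continuous degree profiles require further work.

## References

- Canfield, E. R., Greenhill, C., and McKay, B. D. Asymptotic enumeration of dense 0–1 matrices with specified line sums. *J. Combin. Theory Ser. A*, 2008.
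- Keriven, N. Not too little, not too much: a theoretical analysis of graph (over)smoothing. *NeurIPS*, 2022.
- Keriven, N., Bietti, A., and Vaiter, S. On the universality of graph neural networks on large random graphs. *NeurIPS*, 2021.
- Kipf, T. N. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- Li, Q., Han, Z., and Wu, X.-M. Deeper insights into graph convolutional networks for semi-supervised learning. *AAAI*, 2018.
- Magner, A., Baranwal, M., and Hero, A. O. The power of graph convolutional networks to distinguish random graph models. *ISIT*, 2020. arXiv:2002.05678.
- Magner, A., Baranwal, M., and Hero, A. O. Fundamental limits of deep graph convolutional networks for graph classification. *IEEE Trans. Inf. Theory*, 2022. arXiv:1910.12954.
- McKay, B. D. and Skerman, F. Degree sequences of random digraphs and bipartite graphs. *J. Combinatorics*, 2016.
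- McKay, B. D. and Wormald, N. C. Asymptotic enumeration by degree sequence of graphs of high degree. *European J. Combin.*, 1990.
- McKay, B. D. and Wormald, N. C. The degree sequence of a random graph. I. The models. *Random Structures & Algorithms*, 1997.
- Oono, K. and Suzuki, T. Graph neural networks exponentially lose expressive power for node classification. *ICLR*, 2020.
- Petrov, V. V. *Sums of Independent Random Variables*. Springer, 1975.
- Teicher, H. Identifiability of finite mixtures. *Ann. Math. Statist.*, 1963.

## A. Theoretical Proofs

Primes refer to the second model. Put $\bar A_{ij}=B_{z_iz_j}$. Call a sample *good* if any two vertices have at least $cn$ common neighbors and $\|A-\bar A\|_{\rm op}\le C\sqrt n$. A sample is good with probability $1-o(1)$, by Hoeffding's inequality and the standard norm bound for symmetric matrices with independent bounded entries.

### A.1. Proof of Theorem 1

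#### A.1.1. Expansion of the Output

Let $J=\mathbf 1\pi^\top$. On a good sample, $P_{ij}\le C/n$ and $(P^2)_{ij}\ge c/n$. Hence $P^2$ contracts the range of a vector by a fixed factor. So, for some $\theta<1$,
$$|(P^k-J)x|\le C\theta^k|x|\quad(k\ge0),\qquad |(P^k-J)x|\le C\theta^k\|x\|_1/n\quad(k\ge1).\tag{1}$$
We choose $K_0$ so that $\theta^K\le n^{-r-1}$. Put $M_k=MW_{1:k}$ and
$$\Gamma_k=(P^kM_k)^{\circ r}-(JM_k)^{\circ r},$$
where the powers are entrywise. By (1), $|\Gamma_k|\le C\theta^kn^{-r}$.

**Lemma 1.** *Let $F(\pi)$ be the output of the network when $P$ is replaced by $J$. Uniformly over good samples and admissible networks,*
$$h=F(\pi)+\gamma\sum_{k=1}^K\pi^\top\Gamma_kW_{k+1:K}+O(Kn^{-r-1})\tag{2}$$
*in every coordinate. Moreover,*
$$|h-F(\pi)|\le Cn^{-r},\qquad |h-\pi^\top M_K|\le CKn^{-r},\qquad |F(\pi)-F(\pi')|\le C|\pi-\pi'|.\tag{3}$$

*Proof.* Let $R(x)=\sigma(x)-x$ and $Y_\ell=PX_{\ell-1}W_\ell$. Unrolling the recursion gives
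$$Y_\ell=P^\ell M_\ell+\sum_{k<\ell}P^{\ell-k}R(Y_k)W_{k+1:\ell}.$$
The pre-activations $\bar Y_\ell$ of the network with $J$ have identical rows, so they satisfy
$$\bar Y_\ell=JM_\ell+\sum_{k<\ell}P^{\ell-k}R(\bar Y_k)W_{k+1:\ell}.$$
The last layers $X_K$ and $\bar X_K$ are given by the same formulas with $\ell=K$ and sums over $k\le K$.

Since $Kn^{-r}=o(1/n)$, induction gives $|Y_\ell|,|\bar Y_\ell|\le C/n$, and both sums are $O(\ell n^{-r})$. Together with (1), this proves the second bound in (3).

On $[-C/n,C/n]$, the function $R$ has Lipschitz constant $O(n^{1-r})$. Therefore
$$\max_\ell|\bar Y_\ell-\bar Y'_\ell|\le L^2|\pi-\pi'|+CKn^{1-r}\max_\ell|\bar Y_\ell-\bar Y'_\ell|.$$
As $Kn^{1-r}\to0$, the third bound follows.

Now put $\Delta_k=R(Y_k)-R(\bar Y_k)$ and $E_k=(P^k-J)M_k$. Then $Y_\ell-\bar Y_\ell=E_\ell+V_\ell$, where
$$V_\ell=\sum_{k<\ell}P^{\ell-k}\Delta_kW_{k+1:\ell}.$$
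We have $|\Delta_k|\le Cn^{1-r}(\theta^k/n+|V_k|)$. Summing over $k$ and absorbing the last term as before gives $\max_\ell|V_\ell|\le Cn^{-r}$. Thus, entrywise,
$$\Delta_k=\int_0^1R'(\bar Y_k+tE_k)E_k\,dt+O(n^{1-2r})=\gamma\Gamma_k+O(n^{-r-1}).$$
The last step uses $R'(x)=\gamma rx^{r-1}+O(|x|^r)$, $\bar Y_k=JM_k+O(kn^{-r})$ and $|E_k|\le C\theta^k/n$.

Finally,
$$h-F(\pi)=\tfrac1n\mathbf 1^\top\Big(E_K+\sum_{k\le K}P^{K-k}\Delta_kW_{k+1:K}\Big).$$
By (1), replacing $\frac1n\mathbf 1^\top P^{K-k}\Gamma_k$ with $\pi^\top\Gamma_k$ costs $O(\theta^Kn^{-r})$. This proves (2). Summing the bounds on $\Gamma_k$ gives the first bound in (3). ∎

#### A.1.2. A Probing Network

For vertices $v_1,\dots,v_j$ with $j\le r$, define
$$Q(v_1,\dots,v_j)=n^j\sum_i\pi_i\prod_{t=1}^jP_{iv_t}=\frac{n^j}{\mathrm{vol}}\sum_i\deg_i^{1-j}\prod_{t=1}^jA_{iv_t}.$$
By the law of large numbers,
$$n\pi_v=f_{z_v}+o_P(1),\qquad Q(v_1,\dots,v_j)=\mu_j(a_1,\dots,a_i)/\rho+o_P(1),\tag{4}$$
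where $a_1,\dots,a_i$ are the labels of the distinct vertices among $v_1,\dots,v_j$.

**Lemma 2.** *Suppose $\varepsilon=o(n^{-\alpha})$. Fix $k$, and call the vertices $1,\dots,k$ probes. There is an admissible network whose noisy output determines*

1. *$n\pi_v$ for each probe, with error $o_P(n^{-\alpha})+O_P(Kn^{1-r})$;*
2. *$Q$ on all tuples of probes, with error $o_P(n^{r-1-\alpha})+O_P(K/n)$;*
3. *if $\alpha\ge1$ and the profile is known, the vector $u(\sqrt n(\hat\eta-\eta))$, with error $o_P(1)$.*

*Proof.* We use diagonal weights, so the channels do not interact. Let $\|x\|_1\le1$. By (3), the channel with input $x$ and unit weights outputs $\pi\cdot x+O(Kn^{-r})$.

Compare two further channels. The first has input $x$, weight $\frac12$ in layer 2, and unit weights elsewhere. The second has input $x/2$ and unit weights. Their terms from layers $2,\dots,K$ in (2) coincide. Their values of $F$ are obtained by applying $\sigma$ a further $K-1$ times to $\sigma(\pi\cdot x)/2$ and to $\sigma(\pi\cdot x/2)$. This iterate has derivative $1+O(Kn^{1-r})$ on the relevant interval. Hence the two outputs differ by
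$$\gamma(2^{-1}-2^{-r})\sum_i\pi_i(Px)_i^r+O(Kn^{-r-1}).$$

By polarization, finitely many such pairs of channels give the form $\sum_i\pi_i\prod_{t=1}^r(Px_t)_i$ for all $x_t\in\{e_1,\dots,e_k,\mathbf 1/n\}$. Since $P\mathbf 1=\mathbf 1$, these values include $n^{-r}Q$ on every tuple of probes.

Let $\delta_n=\max\{(\varepsilon n^\alpha)^{1/2},n^{-1/2}\}$. Divide $\lceil\delta_nn\rceil$ output coordinates evenly among these finitely many channels. The midrange of the copies of a channel estimates its value with error $O_P(\varepsilon/(\delta_nn))=o_P(n^{-\alpha-1})$. This proves parts 1 and 2.

Give each remaining coordinate its own input $e_i$ and unit weights. If $\alpha\ge1$, these coordinates determine the corresponding $n\pi_i$ with uniform error $o(1)$. Since $\max_i|n\pi_i-f_{z_i}|=o_P(1)$, they reveal the degree classes of a fixed set of $n-o(n)$ vertices. The omitted labels change the centered class counts by $o_P(\sqrt n)$. ∎

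#### A.1.3. Two Testing Criteria

**Lemma 3.** *Suppose that, for each $k$ and under each model, a fixed statistic of the noisy output of a $k$-probe network converges in law to the restriction of an infinite array to its first $k$ probes. If the two arrays have mutually singular laws, the models are distinguishable.*

*Proof.* The total variation distance between the restrictions tends to one as $k\to\infty$. Total variation is lower semicontinuous under weak convergence. Let $k$ grow slowly enough with $n$. ∎

A *partial coupling* is a measure on pairs whose marginals are bounded above by the two given laws and whose mass is bounded away from zero as $n\to\infty$. We write $\tilde{\mathbb E}$ for integration against it. We may always restrict it to pairs of good samples.

**Lemma 4.** *Suppose that a partial coupling satisfies $\max_j\tilde{\mathbb E}|h_j-h_j'|=O(n^{-\alpha-1})$, and that $|h-h'|=o(n^{-\alpha})$ uniformly on its support, for all admissible networks. Then distinguishability requires $\varepsilon=o(n^{-\alpha})$.*

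*Proof.* Suppose $\varepsilon\ge cn^{-\alpha}$ along a subsequence. By Markov's inequality, $\sum_j|h_j-h'_j|\le Cn^{-\alpha}$ on at least half of the mass. There, the two noise distributions have overlap
$$\prod_j\Big(1-\frac{|h_j-h_j'|}{2\varepsilon}\Big)\ge\exp\Big(-\frac1\varepsilon\sum_j|h_j-h'_j|\Big)\ge c'.$$
The sum of the two errors of any test is therefore bounded below. ∎

#### A.1.4. Completing the Proof

If $\varepsilon=o(1)$, Lemma 2 yields the limiting array $(f_{z_v})_{v\ge1}$, an independent sample from the profile. Different profiles give singular laws, so Lemma 3 applies.

Conversely, $|h|,|h'|\le C/n$ on good samples. Apply Lemma 4 with $\alpha=0$ to the independent coupling. ∎

### A.2. Proof of Theorem 2

#### A.2.1. Gaussian Vectors up to Relabeling

A *marked set* is a finite set with numbers attached to its elements and tuples. A vector on it has a fixed number of coordinates for each element, and possibly further coordinates that relabelings leave in place.

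**Lemma 5.** *Consider two marked sets carrying centered Gaussian vectors with supports $\mathcal S$ and $\mathcal S'$. Observe each marked set and its vector up to relabeling. If no mark-preserving bijection maps $\mathcal S$ onto $\mathcal S'$, the two observations have singular laws.*

*Proof.* Assume $\dim\mathcal S\ge\dim\mathcal S'$. Consider the event that the observation is isomorphic to the second marked set with some vector in $\mathcal S'$. It has probability one under the second law. Under the first, it requires the vector to lie in $\mathcal S\cap\phi^{-1}\mathcal S'$ for some mark-preserving bijection $\phi$. These are finitely many proper subspaces of $\mathcal S$, so the probability is zero. ∎

#### A.2.2. Completing the Proof

*Necessity.* Couple the labels independently across vertices so that $f_{z_i}=f'_{z'_i}$. The variances of $\deg_i/n$ given $z_i$, and of $\mathrm{vol}/n^2$, are $O(1/n)$. Hence $\tilde{\mathbb E}|\pi_i-\pi_i'|=O(n^{-3/2})$ on good samples. By (3),
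$$\tilde{\mathbb E}|h_j-h'_j|=O(n^{-3/2}+Kn^{-r})=O(n^{-3/2}).$$
Also $|h-h'|\le C/n$. Lemma 4 applies with $\alpha=\frac12$.

*Sufficiency.* The vector $\sqrt n(\hat\eta-\eta)$ converges to a Gaussian vector $\xi$ with support $\mathbf 1^\perp$, independent of the probe labels. We have $\mathrm{vol}/n^2=\hat\eta^\top B\hat\eta+O_P(1/n)$. The map $f(\hat\eta)=B\hat\eta/(\hat\eta^\top B\hat\eta)$ has derivative
$$y=g-2(\eta\cdot g)f,\qquad g=g(\xi),$$
at $\eta$ in direction $\xi$. Since $\eta\cdot f=1$, we also have $g=y-2(\eta\cdot y)f$.

Round the estimate of $n\pi_v$ to the nearest atom of the common profile, and multiply the remainder by $\sqrt n$. By Lemma 2 and the central limit theorem given the labels, the limiting array is
$$\big(f_{z_v},\ y_{z_v}+\sqrt{s_{z_v}}\,Z_v\big)_{v\ge1},\tag{5}$$
with independent standard Gaussians $Z_v$.

Finite mixtures of univariate Gaussians are identifiable (Teicher, 1963). Hence the empirical law of (5) determines $\sum_a\eta_a\delta_{(f_a,s_a,y_a)}$. Almost surely, its atoms correspond exactly to the types. The array thus determines the types, marked with their weights, $f$ and $s$, together with a Gaussian vector $g$ with support $\mathcal U$. Lemmas 5 and 3 finish the proof. ∎

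### A.3. Proof of Theorem 3

#### A.3.1. Degree Sequences of Block Models

We use two enumeration results. Suppose that $N\asymp N'$, that the edge density $\lambda$ stays in a compact subset of $(0,1)$, and that the prescribed degrees deviate from their average on each side by $O(\sqrt N\log N)$. Suppose also that the squared deviations sum to $O(N^2)$.

- **McKay & Wormald (1990).** If $\sum_i x_i=2\lambda\binom N2$ is even, the number of graphs on $N$ vertices with degrees $x_i$ is
$$e^{O(1)}\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom N2}\prod_i\binom{N-1}{x_i}.$$
- **Canfield, Greenhill & McKay (2008).** If $\sum_i x_i=\sum_j x'_j=S=\lambda NN'$, the number of bipartite graphs with degrees $x_1,\dots,x_N$ and $x'_1,\dots,x'_{N'}$ is
$$e^{O(1)}\binom{NN'}{S}^{-1}\prod_i\binom{N'}{x_i}\prod_j\binom N{x'_j}.$$

Comparing degree sequences with independent binomials through such formulas is due to McKay & Wormald (1997) and, in the bipartite case, to McKay & Skerman (2016). We need the following one-sided version for several blocks.

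**Lemma 6.** *Fix labels with $\hat\eta=\eta+\xi/\sqrt n$ and $|\xi|\le C$. Let $|g-g(\xi)|\le C/\sqrt n$. Draw independent $\zeta_i\sim N(g_{z_i},s_{z_i})$ and put*
$$\deg_i^*=\lfloor\rho(nf_{z_i}+\sqrt n\,\zeta_i)\rfloor,$$
*increasing $\deg_1^*$ by one if the sum is odd. For each $\delta>0$ there is $c_\delta>0$ such that, for all large $n$,*
$$\mathbb P(\deg=\mathbf k\mid z)\ge c_\delta\,\mathbb P(\deg^*=\mathbf k\mid z)$$
*on a set of sequences $\mathbf k$ of $\deg^*$-probability at least $1-\delta$.*

*Proof.* It suffices to show that every set $\mathcal D$ of even-sum sequences with $\deg^*$-probability at least $\delta$ has $\deg$-probability at least $c_\delta$. Indeed, the set on which the claimed inequality fails has $\deg$-probability less than $c_\delta$.

Let $n_a$ be the block sizes. Let $\Pi$ be the law of an array of independent variables
$$x_{ib}\sim\mathrm{Bin}(n_b-\mathbf 1_{z_i=b},\,B_{z_ib}),$$
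with means $\bar x_{ib}$.

*Step 1: from Gaussians to the row sums of $\Pi$.* For $z_i=a$, the $i$-th row sum has mean $\rho(nf_a+\sqrt ng_a)+O(1)$ and variance $n\rho^2s_a+O(\sqrt n)$. Write an integer as $\rho(nf_a+\sqrt ng_a)+t\rho\sqrt{ns_a}$. For $|t|\le\log n$, both the row sum and the rounded Gaussian assign it probability
$$(2\pi n\rho^2s_a)^{-1/2}e^{-t^2/2}\Big(1+O\big((1+|t|^3)/\sqrt n\big)\Big).\tag{6}$$
For the row sum, this follows by tilting exponentially so that the integer becomes the mean. The cost of the tilt is $t^2/2+O((1+|t|^3)/\sqrt n)$, and the variance changes by $O((1+|t|)\sqrt n)$. The local limit theorem for Bernoulli sums then has relative error $O(n^{-1/2})$ at the mean (Petrov, 1975).

Both laws put mass $n^{-\omega(1)}$ outside this window. By (6), the likelihood ratio of the rounded Gaussians to the row sums, restricted to the product of the windows, has second moment $(1+O(1/n))^n=O(1)$. The parity correction increases probabilities there by a factor of at most 3. By Cauchy–Schwarz, the row sums lie in $\mathcal D$ with $\Pi$-probability at least some $\delta'>0$.

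*Step 2: repairing the array.* Order the vertices within each block. For large $T$, the following hold with probability at least $1-\delta'/2$, by the inequalities of Hoeffding, Markov and Kolmogorov:

- $|x-\bar x|\le\sqrt n\log n$;
- $\sum_{i,b}(x_{ib}-\bar x_{ib})^2\le Tn^2$;
- for all $a,b$, every partial sum of $x_{ib}-\bar x_{ib}$ along block $a$ is at most $Tn$ in absolute value.

Let $\mathcal X$ consist of the arrays with these properties whose row sums lie in $\mathcal D$. Then $\Pi(\mathcal X)\ge\delta'/2$.

For $x\in\mathcal X$, put $S_{ab}=\sum_{i:z_i=a}x_{ib}$. We construct an integer matrix $t$ such that $S+t$ is symmetric with even diagonal, always keeping $t_{aa}=-\sum_{b\ne a}t_{ab}$.

First set $t_{ab}=S_{ba}-S_{ab}$ and $t_{ba}=0$ for $a<b$. Since the total sum is even, an even number of diagonal entries of $S+t$ are now odd. Pair them, and for each pair $\{a,b\}$ add one to $t_{ab}$ and to $t_{ba}$. We have $|t|=O(n)$, and only $O(n^{\binom m2})$ matrices $t$ can arise.

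For $b\ne a$, distribute $t_{ab}$ as evenly as possible into integer increments $w_{ib}$ along block $a$, with the larger increments first. Put $w_{ia}=-\sum_{b\ne a}w_{ib}$. Then $x+w$ has the same row sums as $x$, and its block sums are $S+t$. The increments are bounded. In each column, they are constant on each of at most $m$ intervals of each block.

The ratio of consecutive binomial probabilities gives
$$\log\frac{\Pi(x+w)}{\Pi(x)}=-\sum_{i,b}\frac{w_{ib}(x_{ib}-\bar x_{ib})}{\operatorname{Var}x_{ib}}+O\Big(\sum_{i,b}\Big(\frac1n+\frac{(x_{ib}-\bar x_{ib})^2}{n^2}\Big)\Big)=O(1).$$
The first sum is bounded by the partial-sum condition, and the second by the sum-of-squares condition. The repair map is $O(n^{\binom m2})$-to-one. Its image therefore has $\Pi$-measure at least $cn^{-\binom m2}$.

*Step 3: from arrays to graphs.* Fix a repaired array $x$. Consider the probability that each vertex $i$ has exactly $x_{ib}$ neighbors in each block $b$. It factors over unordered pairs of blocks. We divide each factor by the corresponding factor of $\Pi(x)$.

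For a diagonal pair, with $p=B_{aa}$, the first enumeration formula gives the ratio
$$e^{O(1)}\Big(\frac{\lambda^\lambda(1-\lambda)^{1-\lambda}}{p^\lambda(1-p)^{1-\lambda}}\Big)^{\binom{n_a}2}\ge c.$$
For $a<b$, the second formula gives the ratio
$$\frac{e^{O(1)}}{\mathbb P(\mathrm{Bin}(n_an_b,B_{ab})=S_{ab})}\ge cn.$$
The probability is thus at least $cn^{\binom m2}\Pi(x)$. Summing over the repaired arrays gives $\mathbb P(\deg\in\mathcal D\mid z)\ge c_\delta$. ∎

#### A.3.2. Coupling the Degree Sequences

**Lemma 7.** *Suppose a bijection of types preserves the weights, $f$, $s$ and $\mathcal V$. There is a partial coupling on which $|\hat\eta-\eta|,|\hat\eta'-\eta'|\le C/\sqrt n$ and the following hold.*

1. *$|\pi-\pi'|\le Cn^{-2}$.*
2. *If $\rho=\rho'$, then $\deg=\deg'$.*
3. *If the models agree at level 4 and their blocks are identified accordingly, then also $\max_i\tilde{\mathbb E}\,\mathbf 1_{z_i\ne z_i'}\le C/\sqrt n$.*

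*Proof.* Identify the types of the two models. For part 3, use the blocks in place of the types throughout.

*Step 1: block sizes.* Cover the unit ball of $\mathcal V$ by $\Theta(n^{\dim\mathcal V/2})$ disjoint cubes of side $C_1/\sqrt n$. The map $\xi\mapsto(g(\xi),u(\xi))$ is onto $\mathcal V$. Hence, for large $C_1$, each cube contains the images of at least $cn^{(m-1-\dim\mathcal V)/2}$ possible values of $\xi=\sqrt n(\hat\eta-\eta)$ with $|\xi|\le C$. By Stirling's formula, each value has probability at least $cn^{-(m-1)/2}$. The same holds for the second model.

Matching mass cube by cube gives a partial coupling of the block sizes on which the two vectors $(g,u)$ differ by $O(n^{-1/2})$. The sizes of corresponding degree classes then differ by $O(1)$. Change the second vector of block sizes by $O(1)$ to make the class sizes equal. This map is boundedly many-to-one and changes probabilities by bounded factors. After division by a constant, we again have a partial coupling.

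Condition on a coupled pair of size vectors. We use the first model's vector $g=g(\xi)$ for both models in Lemma 6.

*Step 2: the Gaussian variables.* Since $g$ is bounded, there is a constant $\beta\in(0,1)$ such that, for every type $t$,
$$N(g_t,s_t)=\beta\nu+(1-\beta)\nu_t,$$
where $\nu$ is uniform on $[0,1]$ and $\nu_t$ is a probability measure. Declare each vertex *free* with probability $\beta$. Draw its variable $\zeta$ from $\nu$ if it is free, and from $\nu_t$ otherwise.

The type sizes $N_t,N_t'$ are of order $n$ and differ by $O(\sqrt n)$. The numbers of non-free vertices have laws $\mathrm{Bin}(N_t,1-\beta)$ and $\mathrm{Bin}(N'_t,1-\beta)$. They can therefore be coupled to agree for every $t$ with probability at least a constant $c_0>0$.

On this event, match the non-free vertices by type. Each degree class then has equally many free vertices in both models. Match them within the class, preserving types whenever possible. At most $\sum_t|N_t-N'_t|=O(\sqrt n)$ matched pairs have different types. Give matched vertices the same $\zeta$. Off this event, use independent variables and any matching.

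Finally, number the matched pairs in uniformly random order. Each marginal now consists of uniformly arranged labels and conditionally independent Gaussians. On the successful event, $\zeta=\zeta'$ and $f_{z_i}=f'_{z'_i}$ for all $i$. For each $i$, success together with a type mismatch at $i$ has probability $O(n^{-1/2})$.

*Step 3: the graphs.* Apply Lemma 6 to both models with $\delta=c_0/4$. Restrict to the successful event and to the two sets given by the lemma. This leaves mass at least $c_0/2$. Multiply the measure by the smaller of the two constants $c_\delta$, and draw each graph from its conditional law given its labels and $\deg=\deg^*$. The result is a partial coupling.

Both $\deg_i/\rho$ and $\deg'_i/\rho'$ equal $nf_{z_i}+\sqrt n\zeta_i+O(1)$, which gives part 1 on good samples. Parts 2 and 3 hold by construction. ∎

#### A.3.3. Proof of Part One

If the bijection in Definition 1(3) does not exist, append $u(\xi)$ to the array (5), using Lemma 2(3). The array then determines the marked types and a Gaussian vector with support $\mathcal V$. Lemmas 5 and 3 apply.

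It remains to treat $\rho<\rho'$. If $r=2$, Lemma 2 and (4) yield the array $(\mu_2(z_v)/\rho)_v$ from $Q(v,v)$. Its mean is $1/\rho$, because $\sum_a\eta_a\mu_2(a)=1$. So Lemma 3 applies.

If $r\ge3$, we use the integrality of the degrees. Take $2k$ probes and put $\Delta_t=\deg_{2t-1}-\deg_{2t}$. By Lemma 2, we have estimates $\hat V_t$ of
$$V_t=n^2\rho\,(\pi_{2t-1}-\pi_{2t})=\vartheta\Delta_t\big(1+O_P(n^{-1/2})\big)$$
with error $o_P(1)$. Here $\vartheta=1$ under the first model and $\vartheta=\rho/\rho'$ under the second. The last factor does not depend on $t$.

Let $b=\frac12\operatorname{dist}(\rho/\rho',\mathbb Z)>0$. Choose the second model if some $t\le k$ satisfies
$$|\hat V_t|\le\delta\sqrt n\qquad\text{and}\qquad\operatorname{dist}(\hat V_t,\mathbb Z)>b/2.$$
Choose $T$ so that the $O_P(n^{-1/2})$ term is at most $T/\sqrt n$ with probability close to one, and take $\delta<b/(8T)$. On this event, the test chooses correctly under the first model with probability $1-o(1)$.

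Under the second model, condition on all labels and on the edges among the probes. The $\Delta_t$ are then independent. Of any two consecutive integers $\Delta$, at least one has $\operatorname{dist}(\vartheta\Delta,\mathbb Z)\ge b$. By the local limit theorem, a pair of probes with equal labels therefore satisfies
$$|\Delta_t|\le\delta\sqrt n/2\qquad\text{and}\qquad\operatorname{dist}(\vartheta\Delta_t,\mathbb Z)\ge b$$
with probability at least $c(\delta)>0$. For large $k$, some pair does so with probability close to one. On the event defining $T$, that pair triggers the test with probability $1-o(1)$. The limiting errors can thus be made arbitrarily small, and a diagonal choice of the parameters gives consistency. ∎

#### A.3.4. Proof of Part Two

Lemma 7(1) and (3) give $|h-h'|\le Cn^{-2}$. Apply Lemma 4 with $\alpha=1$.

With at most two degree classes, the equations $\sum_\varphi u_\varphi=0$ and $\sum_\varphi\varphi u_\varphi=\eta\cdot g$ determine $u$ from $g$. Hence the bijection from level 2 also preserves $\mathcal V$. ∎

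### A.4. Proof of Theorem 4

#### A.4.1. Proof of Part One

*Necessity.* The models agree at level 3, so Lemma 7 gives $\pi=\pi'$. By (3), $|h-h'|\le Cn^{-r}$. Apply Lemma 4 with $\alpha=r-1$.

*Sufficiency.* By Lemma 2, we obtain jointly the array (5), the vector $u(\xi)$ and all the limits (4). The matrix
$$H=(\mu_2(a,b))_{a,b}=B\,\mathrm{diag}(\eta/d)\,B$$
has the same kernel as $B$, so its rows are distinct. Thus the values $H_{z_vz_{v'}}/\rho$, for $v\ne v'$, almost surely determine the partition of the infinite sequence of probes into blocks.

Block frequencies give $\eta$. The identity $\sum_a\eta_a\mu_2(a)=1$ then gives $\rho$, and hence all the moments. The means and variances of (5) within blocks give $g$ and $s$. Apply Lemma 5 to the blocks, with marks $\eta,s,\mu$ and vector $(g,u)$, and then apply Lemma 3. ∎

#### A.4.2. Sufficiency in Part Two

Define
$$q_{ab}(\hat\eta)=\frac1{\hat\eta^\top B\hat\eta}\sum_e\frac{\hat\eta_eB_{ae}B_{be}}{(B\hat\eta)_e},$$
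so that $q(\eta)=H/\rho$. For distinct probes $v,v'$, we claim that
$$Q(v,v')=q_{z_vz_{v'}}(\hat\eta)+\frac1n\sum_{i>k}\frac{A_{iv}A_{iv'}-B_{z_iz_v}B_{z_iz_{v'}}}{\rho\,d_{z_i}}+o_P(n^{-1/2}).\tag{7}$$
To see this, expand $1/\deg_i$ around $1/(n(B\hat\eta)_{z_i})$ in the definition of $Q$. The quadratic remainders sum to $O_P(1/n)$. Given the labels and the edges at the probes, the sum of the linear terms has mean $O(1/n)$ and variance $O(n^{-2})$. Finally, $\mathrm{vol}/n^2=\hat\eta^\top B\hat\eta+O_P(1/n)$. This proves (7).

When $\varepsilon=o(n^{1/2-r})$, Lemma 2 estimates $Q(v,v')$ with error $o_P(n^{-1/2})$. The two models share the set of entries of $H/\rho$. Subtract the nearest such entry from the estimate and multiply by $\sqrt n$. Jointly with the statistics of A.4.1, the result converges to
$$w_{z_vz_{v'}}+N_{vv'},$$
where $w$ is the derivative of $q$ at $\eta$ in direction $\xi$. Given the labels and $\xi$, the $N_{vv'}$ are centered Gaussians of bounded variance, and they are independent for disjoint pairs. Averaging over disjoint pairs shows that the infinite array determines $w$.

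Differentiating the identity $q(\hat\eta)\hat\eta=f(\hat\eta)$ gives
$$w\eta+H\xi/\rho=y.$$
So the array determines the blocks, marked with $\eta$ and $\mu$, together with the Gaussian vector $(B\xi,H\xi)$.

Suppose a mark-preserving bijection identifies the supports of this vector under the two models. After relabeling, $\eta=\eta'$, $d=d'$ and $H=H'$. For every $\xi\perp\mathbf 1$, there is then $\xi'$ with $B\xi=B'\xi'$ and $H\xi=H\xi'$. Since $\ker H=\ker B'$, we get $B'\xi'=B'\xi$. Thus $B$ and $B'$ agree on $\mathbf 1^\perp$. They also agree on $\eta$, so $B=B'$. This contradicts distinctness. Lemmas 5 and 3 apply. ∎

#### A.4.3. Necessity in Part Two

Identify the blocks according to level 4. For $\mathbf v=(v_1,\dots,v_r)\in[n]^r$, let
$$G_k(\mathbf v)=n^r\Big(\sum_i\pi_i\prod_t(P^k)_{iv_t}-\prod_t\pi_{v_t}\Big).$$
Expanding the powers in (2) gives
$$h_j=F_j(\pi)+\gamma n^{-r}\sum_{k\le K}\sum_{\mathbf v}\omega_{jk}(\mathbf v)G_k(\mathbf v)+O(Kn^{-r-1}).\tag{8}$$
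The coefficients are deterministic, and $\sum_{\mathbf v}|\omega_{jk}(\mathbf v)|\le L^{2r+1}$.

**Lemma 8.** *There are $\theta<1$ and functions $\tau_k$ with $|\tau_k|\le C\theta^k$, depending only on the labels of $v_1,\dots,v_r$ and on which of these vertices coincide, such that*
$$\tilde{\mathbb E}\,|G_k(\mathbf v)-\tau_k|\le Ck\theta^kn^{-1/2}$$
*under the partial coupling of Lemma 7. The same functions serve for both models.*

*Proof.* Write $\|x\|_n^2=\frac1n\sum_ix_i^2$. On good samples with $|\hat\eta-\eta|\le C/\sqrt n$, the bound on $A-\bar A$ gives
$$\|\deg/n-d_z\|_n+\|n\pi-f_z\|_n+|\mathrm{vol}/n^2-\rho|\le C/\sqrt n.\tag{9}$$
Put
$$\kappa_v=1+n^{-1/2}\sum_b\Big|\sum_{i:z_i=b}(A_{iv}-B_{bz_v})\Big|.$$
Then $\mathbb E\kappa_v\le C$ and $|n\pi_v-f_{z_v}|\le C\kappa_v/\sqrt n$.

*The case $k=1$.* We have $G_1(\mathbf v)=Q(\mathbf v)-\prod_tn\pi_{v_t}$. By (9), replacing $\deg_i/n$ with $d_{z_i}$ and $\mathrm{vol}/n^2$ with $\rho$ changes $Q$ by $O(n^{-1/2})$. What remains is an average of bounded terms. Apart from at most $r$ of them, these are independent given the labels of $\mathbf v$. The claim follows with $\tau_1=\mu_r/\rho-\prod_tf_{z_{v_t}}$, where $\mu_r$ is evaluated as in (4).

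*The case $k\ge2$.* Let $\mathcal P_{ab}=B_{ab}\eta_b/d_a$ and $\mathcal E_k(a,b)=(\mathcal P^k)_{ab}/\eta_b-f_b$. The chain $\mathcal P$ is positive, with stationary law $(\eta_bf_b)_b$. Increasing $\theta$ if necessary, we have
$$|\mathcal E_k|\le C\theta^k,\qquad \mathcal E_{k+1}=\mathcal E_1\operatorname{diag}(\eta)\,\mathcal E_k.$$

Let $\bar P_{ij}=\mathcal E_1(z_i,z_j)/n$. We claim that $\|P-J-\bar P\|_{\rm op}\le C/\sqrt n$. Indeed, replacing $A$ with $\bar A$ in the numerator of $P$ costs $O(n^{-1/2})$ in operator norm. By (9), replacing $\deg$ with $nd_z$ and $\pi$ with $f_z/n$ then costs $O(n^{-1/2})$ in Frobenius norm.

Fix $v$. Put $p_k^v=n(P-J)^ke_v$ and $\bar p_k^v(i)=\mathcal E_k(z_i,z_v)$. By (9), for each block $b$,
$$\frac1n\sum_{i:z_i=b}p_1^v(i)=\eta_b\,\mathcal E_1(b,z_v)+O(\kappa_v/\sqrt n).$$
Since $\bar P$ acts only through block sums, the claim yields
$$\|p_2^v-\bar p_2^v\|_n\le C\kappa_v/\sqrt n,\qquad \|(P-J)\bar p_k^v-\bar p_{k+1}^v\|_n\le C\theta^k/\sqrt n.$$
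By (1), $\|(P-J)^k\|_{\rm op}\le C\theta^k$. Telescoping therefore gives
$$\|p_k^v-\bar p_k^v\|_n\le Ck\theta^k\kappa_v/\sqrt n\qquad(k\ge2).\tag{10}$$

Now write
$$G_k(\mathbf v)=\sum_i\pi_i\Big[\prod_t\big(n\pi_{v_t}+p_k^{v_t}(i)\big)-\prod_tn\pi_{v_t}\Big].$$
Each term in the expanded bracket contains a factor $p_k^{v_t}(i)=O(\theta^k)$. Replace successively $p_k$ by $\bar p_k$, $n\pi$ by $f_z$, and $\hat\eta$ by $\eta$. By (9) and (10), the total error is at most $Ck\theta^kn^{-1/2}\sum_t\kappa_{v_t}$. With $a_t=z_{v_t}$, the resulting expression is
$$\tau_k=\sum_b\eta_bf_b\prod_t\frac{(\mathcal P^k)_{ba_t}}{\eta_{a_t}}-\prod_tf_{a_t}.$$

It remains to compare the two models. They share $(\mathcal P^2)_{ab}=\mu_2(a,b)\eta_b/d_a$, so they share $\tau_k$ for even $k$. For odd $k$, the first term of $\tau_k$ equals
$$\frac1\rho\sum_{e_1,\dots,e_r}\mu_r(e_1,\dots,e_r)\prod_t\frac{\eta_{e_t}(\mathcal P^{k-1})_{e_ta_t}}{\eta_{a_t}},$$
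which is also shared. ∎

Under the coupling of Lemma 7, we have $F(\pi)=F(\pi')$. The labels of any fixed tuple $\mathbf v$ disagree on a set of mass $O(n^{-1/2})$. Hence Lemma 8 gives
$$\tilde{\mathbb E}|G_k(\mathbf v)-G'_k(\mathbf v)|\le Ck\theta^kn^{-1/2}.$$
Substituting into (8), summing over $k$ and using $K=o(\sqrt n)$, we obtain
$$\max_j\tilde{\mathbb E}|h_j-h_j'|=O(n^{-r-1/2}).$$
By (3), also $|h-h'|\le Cn^{-r}=o(n^{1/2-r})$. Lemma 4 with $\alpha=r-\frac12$ completes the proof. ∎
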